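# Learning Latent Links among Unobserved Units in a Focally Sparse Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a spatial panel model whose network is a sparse deviation from a recorded adjacency matrix. The record covers $p$ units, but data are available for only $m$ of them. We ask whether the wrong links can still be found, including those that join two unobserved units. About $\sqrt p$ observed units turn out to be enough, even if every unit has a few wrong links. For almost every recorded network, $s$ wrong links at unknown positions and two common coefficients are globally identified once $m^2>s+2$, provided that each row and column holds fewer than $m/4$ of these links. Identification fails if $m^2<s+2$. When the unobserved units are attached at random to logarithmically many observed ones, a polynomial-time estimator attains the minimax rate for each of the four types of link. Its debiased version is asymptotically normal.

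*Keywords:* financial networks, latent units, misspecification, global identification, minimax rates.

## 1 Introduction

Records of financial links often cover many more firms than the data on outcomes. An ownership register lists private companies as well as traded ones, but only the latter have returns. Chernozhukov, Huang and Wang (2021), henceforth CHW, use such a record as a focal point. The true network is $\rho W+\Delta$, where $W$ is known and $\Delta$ is sparse, and $\Delta$ is learned from a panel that contains every unit. We ask what happens when most units are missing from the panel. In particular, can one detect an unrecorded link between two firms, neither of which is ever observed?

Econometric work on unknown or mismeasured networks, such as De Paula et al. (2018), Hoshino (2026) and Li et al. (2026), concerns links between units that appear in the data. Ata et al. (2018) allow latent agents. They estimate the aggregate response matrix of the observed agents, and they note that without knowledge of the network the underlying links are not identified. We show that a focally sparse structure reverses this conclusion.

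Related questions arise in engineering. Legat and Hendrickx (2020, 2021) study generic *local* identification of partially measured networks when the positions of the unknown links are given. Hansson (2026) shows that this property does not imply generic global identification. Curtis et al. (1998) recover quadratically many conductances from boundary measurements on certain known planar graphs. Faults at unknown positions are located by Zhu and Giannakis (2012) for sparse line outages and by Fiedorowicz and Basu (2025) for one altered resistor.

The closest result is due to Dasarathy et al. (2013). They recover a $p\times p$ matrix $X$, with at most $b$ entries in each row and column, from an exact linear sketch $FXG^\top$ of size $m\asymp\sqrt{bp}\log p$. The sparsity class, the random bipartite design and the square-root scale used below come from their work. They leave their estimator for noisy sketches unanalyzed. In our problem the data depend on $\Delta$ through a matrix inverse, the sketching matrices are themselves misspecified, and the sketch must be estimated.

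We make three contributions.

1. We give the threshold for global identification, with no logarithm and with constant one (Theorem 3.1). Not knowing the positions of the wrong links costs at most one equation.
2. We construct an estimator for $m\asymp\sqrt p\log p$ observed units and prove matching upper and lower bounds (Theorems 3.2 and 3.3). Each unobserved endpoint of a link multiplies the minimax error by an explicit factor.
3. We obtain confidence intervals for links with unobserved endpoints (Theorem 3.4).

To our knowledge, these results have no counterpart in the literature on partially observed networks.

We use the norms of CHW. For a matrix, $|\cdot|_1$ and $|\cdot|_\infty$ are the largest absolute column and row sums. The spectral, Frobenius and entrywise maximum norms are $|\cdot|_2$, $|\cdot|_F$ and $|\cdot|_{\max}$. Inequalities between matrices, and the absolute value $\mathrm{abs}(\cdot)$, are entrywise. We write $e_j$ for a coordinate vector and $(X;Y)$ for $X$ stacked above $Y$. The constants $c,C$, and those in $O(\cdot)$, depend only on $\underline\rho,\bar\rho,C_0$ introduced below. The constant $c_*$ is a sufficiently small one of the same kind.

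Section 2 presents the model and the estimator. Section 3 contains the results and their proofs. Two auxiliary lemmas are in the Appendix.

## 2 Model and Estimation

### 2.1 Simple example

Let $O=\{1,\dots,m\}$ be the observed units and $U=\{m+1,\dots,p\}$ the others. Suppose that no link inside $U$ is recorded, and that the only error is a latent link of size $\delta$ from $k\in U$ to $j\in U$. After the unobserved outcomes are eliminated, the observed units interact through
$$\rho W_{OO}+\rho^2W_{OU}W_{UO}+\rho^2\delta\,W_{Oj}W_{kO}.$$
If $j$ and $k$ each have $a$ observed neighbours, one wrong link appears as a rectangle of $a^2$ spurious links. Sparsity is therefore lost when units are dropped. On the other hand, the position of the rectangle reveals $(j,k)$, and an $m\times m$ matrix has room for about $m^2/a^2$ such rectangles. The difficulty is that many wrong links combine into paths, so their effects do not add up.

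### 2.2 General model

We consider the spatial model of CHW, Example 4, with one covariate per unit:
$$y_t=Ay_t+\gamma x_t+\varepsilon_t,\qquad A=\rho W+\Delta,\qquad t=1,\dots,n. \tag{1}$$
Here $y_t,x_t,\varepsilon_t\in\mathbb R^p$, and $W$ and $\Delta$ have zero diagonals. We observe $W$ and $(y_{O,t},x_{O,t})$. The vector $x_{O,t}$ is centred, has a nonsingular covariance matrix $\Sigma_x$, and is uncorrelated with $(x_{U,t},\varepsilon_t)$. Both $I-A$ and $I-A_{UU}$ are invertible. Define
$$R(A)=(I-A_{UU})^{-1},\qquad \Psi(A)=A_{OO}+A_{OU}R(A)A_{UO},$$
$$L(A)=(I_m,\ A_{OU}R(A)),\qquad N(A)=(I_m;\ R(A)A_{UO}).$$
Eliminating $y_{U,t}$ from (1) gives
$$y_{O,t}=\Psi(A)y_{O,t}+\gamma x_{O,t}+u_t,\qquad u_t=\varepsilon_{O,t}+A_{OU}R(A)(\gamma x_{U,t}+\varepsilon_{U,t}). \tag{2}$$
The moment conditions $E\,u_tx_{O,t}^\top=0$ state that the regression matrix of $y_{O,t}$ on $x_{O,t}$ equals
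$$\Pi=\gamma\{I-\Psi(A)\}^{-1}.$$

For $b\ge1$ and $s\le bp$, let $\Theta(s,b)$ be the set of $\theta=(\rho,\gamma,\Delta)$ such that $\gamma\neq0$ and $\Delta$ has at most $s$ nonzero entries, at most $b$ of them in any row or column. We call $\theta$ *identified* if no other member of $\Theta(s,b)$ yields the same $\Pi$.

**LEMMA 2.1.** *For two parameter values $\theta$ and $\theta'$,*
$$\Psi(A)-\Psi(A')=L(A)(A-A')N(A'), \tag{3}$$
$$\frac{I-\Psi(A)}{\gamma}-\frac{I-\Psi(A')}{\gamma'}=L(A)\Big\{\frac{I-A}{\gamma}-\frac{I-A'}{\gamma'}\Big\}N(A'). \tag{4}$$

*Proof.* Block multiplication gives $L(A)(I-A)=(I-\Psi(A),0)$ and $(I-A')N(A')=(I-\Psi(A');0)$. Multiply the first identity by $N(A')$ on the right and the second by $L(A)$ on the left, and take differences. ∎

### 2.3 Estimation

The next two conditions are used for estimation. They are not needed in Section 3.1.

**(A1) (Recorded network)** $W_{jk}=Z_{jk}/d_j$ with $Z_{jk}\in[0,1]$. For an integer $a$, we have $d_j=d_O\ge3ap/m$ on $O$ and $d_j=d_U\ge a$ on $U$.

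- $Z_{OO}$ is nonrandom, with at most $a$ nonzero entries in each row and column.
- $Z_{UU}$ is nonrandom, with row and column sums at most $d_U-a$.
- For $j\in U$, column $j$ of $Z_{OU}$ and row $j$ of $Z_{UO}$ are the indicators of sets $P_j,Q_j\subset O$. All these sets are independent and uniform among the subsets of size $a$.

**(A2) (Parameters)** $\rho\in[\underline\rho,\bar\rho]\subset(0,1)$ and $|\Delta_{jk}|\le S_{jk}/d_j$. Here $S$ is an unknown, nonrandom 0–1 matrix with zero diagonal and with row and column sums at most $b$. One link is known to be correct: $Z_{12}=1$ and $S_{12}=0$.

Thus an error may be as large as a recorded link in the same row, and every unit may have errors. The known correct link is the normalization used by CHW.

Define the $m\times p$ matrices
$$F=(I_m,\ Z_{OU}/\sqrt a),\qquad G=(I_m,\ Z_{UO}^\top/\sqrt a).$$
Their columns $f_j$ and $g_k$ have unit length. Put $\alpha=\sqrt a/d_O$, $\beta=\sqrt a/d_U$ and
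$$\omega_{jk}=\alpha^{1\{j\in U\}}\beta^{1\{k\in U\}},\qquad \iota_{jk}=1\{j\in U\}+1\{k\in U\}.$$

Let $\hat\Pi$ estimate $\Pi$, and let $\lambda_n>0$ be a tuning parameter. Start from $\tilde\rho=\underline\rho$, $\tilde\Delta=0$ and $\tau=1$. Repeat the following steps $\lceil\log_2(1/\lambda_n)\rceil$ times.

1. *Moments.* With $\tilde\Psi=\Psi(\tilde\rho W+\tilde\Delta)$, compute
$$\tilde\gamma=(1-\tilde\Psi_{11})/(\hat\Pi^{-1})_{11},\qquad \hat\mu=F^\top(I-\tilde\gamma\hat\Pi^{-1}-\tilde\Psi)G.$$

2. *Debiasing.* Set
$$\check\rho=\tilde\rho+d_O\hat\mu_{12},\qquad \check\Delta_{jk}=\tilde\Delta_{jk}+\hat\mu_{jk}/(\tilde\rho^{\,\iota_{jk}}\omega_{jk}),$$
except that $\check\Delta_{12}=0$ and $\check\Delta_{jj}=0$.

3. *Regularization.* Replace $\tau$ by $\tau/2+4\lambda_n$. Set to zero every entry with $\omega_{jk}|\check\Delta_{jk}|\le3\underline\rho^{-2}\tau$. Project $\check\rho$ on $[\underline\rho,\bar\rho]$ and $\check\Delta_{jk}$ on $[-1/d_j,1/d_j]$. The result is the new $(\tilde\rho,\tilde\Delta)$.

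Call the output $(\hat\rho,\hat\Delta)$. One more pass through steps 1 and 2 gives $\hat\gamma$ and the debiased estimator $\check\Delta$.

Each pass takes $O(p^3)$ operations and uses neither $b$ nor $S$. The scheme is a form of iterative hard thresholding (Blumensath and Davies, 2009), which Gilbert et al. (2020) applied to nonlinear inverse scattering.

## 3 Main results

### 3.1 Identification

The matrix $\Pi$ has $m^2$ entries. If the positions of the wrong links were known, there would be $s+2$ unknowns. The first theorem shows that this count also decides global identification with unknown positions.

**THEOREM 3.1.**

*(i) Let $m>4b$ and $m^2>s+2$. Fix any $W_{UU}$ and any $\theta\in\Theta(s,b)$ with $\rho\ne0$ and $I-A_{UU}$ invertible. For Lebesgue-almost every choice of the remaining off-diagonal entries of $W$, the matrix $I-A$ is invertible and $\theta$ is identified.*

*(ii) Let $m^2<s+2$. For every $W$ and every permitted support of size $s$, almost no $\theta$ with that support is identified.*

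*Proof.* (i) Let $w$ collect the free entries of $W_{OO}$, $W_{OU}$ and $W_{UO}$. Since $\rho\neq0$, some $w$ gives $A_{OO}=0$ and $A_{OU}=0$. Hence $\det(I-A)$ is a nonzero polynomial in $w$.

There are finitely many supports, so we may restrict the competitor $\Delta'$ to a fixed permitted support. Then $\theta'$ has at most $s+2$ coordinates. For $\theta'\ne\theta$ with $I-A'_{UU}$ invertible, let $\mathcal W(\theta')$ be the set of $w$ at which (4) vanishes. Note that $R(A)$ and $R(A')$ do not depend on $w$.

We use two facts about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 9.3). A semialgebraic map does not increase dimension. The dimension of its domain is at most the dimension of its image plus the largest dimension of a fibre.

Suppose that $\mathcal T$ is a semialgebraic set of competitors with
$$\operatorname{codim}\mathcal W(\theta')>\dim\mathcal T\quad\text{for all }\theta'\in\mathcal T. \tag{5}$$
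Apply the two facts to the projections of $\{(\theta',w):\theta'\in\mathcal T,\ w\in\mathcal W(\theta')\}$. It follows that $\bigcup_{\theta'\in\mathcal T}\mathcal W(\theta')$ is a null set. It therefore suffices to cover all competitors by finitely many sets that satisfy (5).

**Step 1:** Suppose that $\rho'/\gamma'\ne\rho/\gamma$. The left side of (4) equals
$$\Big(\frac{\rho'}{\gamma'}-\frac\rho\gamma\Big)W_{OO}+W_{OU}HW_{UO}+\text{terms affine in }(W_{OU},W_{UO}),$$
where $H=\rho'^2R(A')/\gamma'-\rho^2R(A)/\gamma$. The off-diagonal equations determine $W_{OO}$ from the other blocks. This contributes $m^2-m$ to the codimension.

If $H\neq0$, the $i$-th diagonal entry is a nonconstant polynomial in row $i$ of $W_{OU}$ and column $i$ of $W_{UO}$. These $m$ groups of variables are disjoint. The codimension is therefore at least $m^2>s+2$, and (5) holds.

If $H=0$, then $\rho'\ne0$, and $(\rho',\gamma')$ determines $R(A')$ and hence $\Delta'_{UU}$. The other blocks of $\Delta'$ have at most $2bm$ free entries. These competitors form a set of dimension at most $2bm+2<m^2-m$, and (5) holds again.

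**Step 2:** Suppose that $\rho'/\gamma'=\rho/\gamma$. The matrix in braces in (4) becomes
$$D=(1/\gamma-1/\gamma')I-\Delta/\gamma+\Delta'/\gamma',$$
which does not depend on $w$. If $D=0$, its diagonal gives $\gamma'=\gamma$, and then $\theta'=\theta$. So $D$ has rank $r\ge1$.

Since $\rho\rho'\neq0$, the map $(W_{OU},W_{UO})\mapsto(A_{OU}R(A),R(A')A'_{UO})$ is an affine bijection. By (4) and Lemma A.1, $\mathcal W(\theta')$ has codimension at least $mr-r^2/4$ if $r\le2m$, and at least $m^2$ otherwise.

Let $\mathcal T$ be the set of competitors in this step for which $D$ has rank $r$ and a given $r\times r$ minor is nonzero. Such a matrix is a rational function of the $r$ rows and $r$ columns through that minor. These contain at most $2br$ free entries of $\Delta'$. Since $\gamma'$ determines $\rho'$,
$$\dim\mathcal T\le1+\min(2br,s).$$

For $r>2m$, (5) follows from $m^2>s+1$. For $1\le r\le2m$ we need $r(m-2b-r/4)>1$. The left side is concave in $r$, and it exceeds one at both endpoints because $m\ge4b+1$. This proves (i).

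(ii) On the given support, $\theta\mapsto\Pi$ is a rational map from an open subset of $\mathbb R^{s+2}$ to $\mathbb R^{m^2}$. Its Jacobian attains its maximal rank on an open set of full measure. By the constant rank theorem, the fibre through any point of that set has dimension at least $s+2-m^2\ge1$. ∎

By Fubini's theorem, (i) implies that for almost every $W$, almost every $\theta$ on each support is identified. The two parts therefore match, except at $m^2=s+2$, which we do not settle. The number of units enters only through $s$. If each unit has $b$ wrong links, then $m>\max\{4b,\sqrt{bp+2}\}$ suffices.

**REMARK 3.1** (The side conditions). The condition $m>4b$ is necessary up to the factor 4. Suppose that $\min(b,s)>m$ and $p\ge m+2$. Choose $v\ne0$ with at most $m+1$ nonzero entries such that $v^\top N(\rho W)=0$, and choose $j$ outside its support. By (3), small multiples of $e_jv^\top$ cannot be distinguished from $\Delta=0$.

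The null set in (i) must also depend on $\theta$. Take $W_{UU}=0$, a generic $W_{OU}$ and $p>2m$. Put latent links $\delta_1,\dots,\delta_m$ along a path $l_0\to l_1\to\dots\to l_m$ in $U$. Then
$$L(A)e_{l_0}=\rho\sum_{i=0}^m\delta_1\cdots\delta_i\,W_{Ol_i},$$
and the $\delta_i$ can be chosen to make this sum zero. By (3), any further link into $l_0$ is then invisible, although $b=1$ and $s=m+1$.

### 3.2 Consistency of the estimator $\hat\Delta$

We add a condition on the dimensions and a condition on the first stage.

**(A3) (Dimensions)** $a\le p^{1/8}$, $m\le p/2$, and
$$\eta\overset{\rm def}{=}\frac b{\sqrt a}+\frac{b\log p}{a}+\frac{bpa^2}{m^2}\le c_*.$$

**(A4) (Concentration)** With probability at least $1-\delta_n$, $\hat\Pi$ is invertible and $\Xi\overset{\rm def}{=}\gamma(\Pi^{-1}-\hat\Pi^{-1})$ satisfies $|F^\top\Xi G|_{\max}\le\lambda_n\le1/4$.

For bounded $b$, (A3) allows $a\asymp\log p$ and $m\asymp\sqrt p\log p$. By Theorem 3.1(ii), this $m$ is within a logarithmic factor of the smallest possible. Condition (A4) does not require independence over time.

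#### 3.2.1 Separation of the links

The next lemma shows that each entry of $F^\top\Psi G$ responds essentially to one link, although up to $bp$ wrong links act together.

**LEMMA 3.1.** *Assume (A1) and (A3), and fix $S$. With probability at least $1-Cp^{-2}$ over $W$, the following hold for all $(\rho,\Delta)$ and $(\tilde\rho,\tilde\Delta)$ that satisfy (A2).*

*(i) $|\Psi(A)|_2\le(1+\bar\rho)/2$, $|A_{OU}R(A)|_2\le C$, $|L(A)e_j|_2\le C\alpha^{1\{j\in U\}}$ and $|N(A)^\top e_k|_2\le C\beta^{1\{k\in U\}}$.*

*(ii) $|F^\top Z_{OO}G|_{\max}\le1$ and $|F^\top\Psi(A)G|_{\max}\le C\eta$.*

*(iii) Let $q_\rho=|\rho-\tilde\rho|/d_O$, $q_\Delta=\max_{j,k}\omega_{jk}|\Delta_{jk}-\tilde\Delta_{jk}|$ and $q=q_\rho+q_\Delta$. Unless $j=k\in U$,*
$$f_j^\top\{\Psi(A)-\Psi(\tilde A)\}g_k=\tilde\rho^{\,\iota_{jk}}\omega_{jk}(\Delta-\tilde\Delta)_{jk}+(\rho-\tilde\rho)f_j^\top W_{OO}g_k+O(\eta q).$$

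*Part (i) holds for all $S$ simultaneously on the event of Lemma A.2(i).*

*Proof.* **Step 1:** We construct a nonrandom bound on the propagation through $U$. The matrix $\bar\rho W_{UU}+S_{UU}/d_U$ has entries at most $2/a$. Its row and column sums are at most $\bar\rho+b/a\le(1+\bar\rho)/2$. Let $\bar R$ be the sum of its Neumann series. Then
$$|\bar R|_1\vee|\bar R|_\infty\le C,\qquad|\bar R-I|_{\max}\le C/a,\qquad \mathrm{abs}(R(A)-I)\le\bar R-I.$$

Write $R=R(A)$ and $\tilde R=R(\tilde A)$. Block multiplication gives
$$L(A)=FB\,\mathrm{diag}(I,\rho\alpha I),\qquad N(\tilde A)=\mathrm{diag}(I,\tilde\rho\beta I)\,\tilde BG^\top, \tag{6}$$
where
$$B=\begin{pmatrix}I&\Delta_{OU}R/(\rho\alpha)\\0&R\end{pmatrix},\qquad\tilde B=\begin{pmatrix}I&0\\\tilde R\tilde\Delta_{UO}/(\tilde\rho\beta)&\tilde R\end{pmatrix}.$$
Both $\mathrm{abs}(B-I)$ and $\mathrm{abs}(\tilde B-I)$ are bounded by $\bar B-I$, where
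$$\bar B=\begin{pmatrix}I&S_{OU}\bar R/(\underline\rho\sqrt a)\\\bar RS_{UO}/(\underline\rho\sqrt a)&\bar R\end{pmatrix}.$$
This matrix is nonrandom. Since $b\le\sqrt a$, it satisfies $|\bar B|_1\vee|\bar B|_\infty\le C$ and $|\bar B-I|_{\max}\le C/\sqrt a$. The last two bounds in (i) follow from (6), because $F$ and $G$ have unit columns.

**Step 2:** On the event of Lemma A.2(i), $|A|_\infty\le(1+\bar\rho)/2$. In particular $\mathrm{abs}(A_{UO})\mathbf 1\le\{I-\mathrm{abs}(A_{UU})\}\mathbf 1$, so that $\mathrm{abs}(RA_{UO})\mathbf 1\le\mathbf 1$. Hence $|\Psi(A)|_\infty\le(1+\bar\rho)/2$.

Replacing $A_{jk}$ by $d_jA_{jk}/d_k$ leaves $\Psi$ unchanged and gives absolute column sums at most $(1+\bar\rho)/2$. The same argument then bounds $|\Psi(A)|_1$, and so $|\Psi(A)|_2$. Finally $|A_{OU}|_\infty\le1$ and $|A_{OU}|_1\le(a+b)/d_O\le1$. This completes (i).

**Step 3:** Let $J=(0;I_{p-m})$, $K=F^\top F$ and $K'=G^\top G$. Put
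$$M_0=S+J(2I+W_{UU})J^\top,\qquad M=\bar BM_0\bar B.$$
The matrix $M$ is nonrandom, with row and column sums at most $Cb$. From $M-M_0=(\bar B-I)M_0\bar B+M_0(\bar B-I)$ we get $|M-M_0|_{\max}\le Cb/\sqrt a$. Lemma A.2(iii) then gives
$$|KMK'-M_0|_{\max}\le C\eta. \tag{7}$$

Since $K,K'\ge I$, we have $\mathrm{abs}(KB-I)\le K\bar B-I$ and $\mathrm{abs}(\tilde BK'-I)\le\bar BK'-I$. For any $X$ with $\mathrm{abs}(X)\le tM_0$, it follows that $\mathrm{abs}(KBX\tilde BK'-X)\le t(KMK'-M_0)$. Therefore
$$|KBX\tilde BK'-X|_{\max}\le C\eta t. \tag{8}$$
The same holds with $B$ or $\tilde B$ replaced by $I$.

**Step 4:** Apply (3) with $A-\tilde A=(\Delta-\tilde\Delta)+(\rho-\tilde\rho)W$. By (6), the first summand contributes $KBX\tilde BK'$ to $F^\top\{\Psi(A)-\Psi(\tilde A)\}G$, where
$$X_{jk}=\rho^{1\{j\in U\}}\tilde\rho^{\,1\{k\in U\}}\omega_{jk}(\Delta-\tilde\Delta)_{jk}.$$
Here $\mathrm{abs}(X)\le q_\Delta S$, so (8) applies. Replacing $\rho$ by $\tilde\rho$ changes $X_{jk}$ by at most $2|\rho-\tilde\rho|\alpha/d_U\le2q_\rho/\sqrt a$.

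For the second summand, use $W_{OU}=\alpha FJ$ and $W_{UO}=\beta J^\top G^\top$ to get
$$F^\top\{L(A)WN(\tilde A)-W_{OO}\}G=\alpha\beta\,K\big(\tilde\rho JJ^\top\tilde B+\rho BJJ^\top+\rho\tilde\rho BJW_{UU}J^\top\tilde B\big)K'.$$
We have $\alpha\beta\le1/d_O$ and $|W_{UU}|_{\max}\le1/a$. By (8), every entry of this matrix outside the diagonal of the $UU$ block is $O(\eta/d_O)$. This proves (iii).

The first bound in (ii) is Lemma A.2(ii). Together with $|S_{OO}|_2\le b$, it gives $|F^\top A_{OO}G|_{\max}\le(1+b)/d_O$. Taking $\tilde A=A$ in (6),
$$F^\top A_{OU}RA_{UO}G=\rho^2\alpha\beta\,KBJ(I-A_{UU})J^\top\tilde BK'.$$
Its entries are $O(1/d_O)$ by (8). Since $d_O\ge a$, the second bound in (ii) follows. ∎

#### 3.2.2 Concentration

We verify (A4) for least squares under the following condition.

**(A5) (Sampling)** The vectors $(x_t,\varepsilon_t)$ are i.i.d. centred normal and independent of $W$. The eigenvalues of their covariance matrix, and $|\gamma|$, lie in $[1/C_0,C_0]$. Moreover $n\ge m/c_*$, and $\hat\Pi$ is the least squares estimator.

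By (2) and Lemma 3.1(i), $\Sigma_u=\operatorname{Var}(u_t\mid W)$ has eigenvalues in $[c,C]$. Define
$$\sigma_{jk}^2=(f_j^\top\Sigma_uf_j)\,(g_k^\top\Pi^{-\top}\Sigma_x^{-1}\Pi^{-1}g_k),$$
which also lies in $[c,C]$.

**LEMMA 3.2.** *Under (A1)–(A3) and (A5), condition (A4) holds with $\lambda_n=C\sqrt{\log p/n}$ and $\delta_n=Cp^{-2}$. If $p\to\infty$ and $m/n\to0$, then $\sqrt n\,f_j^\top\Xi g_k/\sigma_{jk}\to_dN(0,1)$ for every nonrandom sequence of pairs $(j,k)$.*

*Proof.* Condition on a $W$ in the event of Lemma 3.1. Let $H=\sum_tx_{O,t}x_{O,t}^\top$ and $V=\gamma^{-1}\sum_tu_tx_{O,t}^\top H^{-1}$. By (2), $\hat\Pi=\Pi(I+V)$, and so
$$\Xi=V(I+V)^{-1}(I-\Psi).$$
Given the observed covariates, $V=\gamma^{-1}\Sigma_u^{1/2}\Gamma H^{-1/2}$, where $\Gamma$ is an $m\times m$ standard normal matrix.

The singular values of an $l\times m$ standard normal matrix with $l\ge m$ lie in $\sqrt l\pm2\sqrt m$ with probability at least $1-2e^{-m/2}$ (Davidson and Szarek, 2001, Theorem II.13). Note that $m\ge\sqrt p$ by (A3). Outside probability $Cp^{-2}$, both $|V|_2$ and $|H/n-\Sigma_x|_2$ are therefore $O(\sqrt{m/n})$.

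Fix $(j,k)$, and put
$$z=V^\top f_j,\qquad h=\Sigma_uf_j/(f_j^\top\Sigma_uf_j),\qquad V_0=V-hz^\top.$$
Given the covariates, $z$ and $V_0$ are jointly normal and uncorrelated, hence independent. Also $|V_0|_2\le C|V|_2$. The Sherman–Morrison formula gives
$$f_j^\top\Xi g_k=\frac{z^\top v}{1+z^\top(I+V_0)^{-1}h},\qquad v=(I+V_0)^{-1}(I-\Psi)g_k.$$

On the event above, the denominator is $1+O(\sqrt{m/n})$. Given the covariates and $V_0$, the numerator is centred normal with variance $\gamma^{-2}(f_j^\top\Sigma_uf_j)\,v^\top H^{-1}v$. On the same event this variance is $n^{-1}\sigma_{jk}^2\{1+O(\sqrt{m/n})\}$.

A normal tail bound and a union bound over $p^2$ pairs give the first claim. Here $\lambda_n\le1/4$, because $n\ge\sqrt p$ and (A3) forces $p$ to be large. Slutsky's lemma gives the second claim. ∎

#### 3.2.3 Minimax rates

**THEOREM 3.2** (Upper bound). *Under (A1)–(A4), with probability at least $1-\delta_n-Cp^{-2}$, the support of $\hat\Delta$ is contained in that of $S$, and*
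$$|\hat\Delta_{jk}-\Delta_{jk}|\le\min\Big\{\frac{54\lambda_n}{\underline\rho^2\omega_{jk}},\ \frac2{d_j}\Big\}\quad\text{for all }j,k.$$
*Moreover $|\hat\rho-\rho|\le9d_O\lambda_n$ and $|\hat\gamma/\gamma-1|\le C\lambda_n$.*

*Proof.* Work on the events of Lemma 3.1 and (A4). Suppose that the current $(\tilde\rho,\tilde\Delta)$ satisfies (A2), and put $\zeta=1-\tilde\gamma/\gamma$. Since $\gamma\hat\Pi^{-1}=I-\Psi-\Xi$,
$$\zeta=\frac{\tilde\Psi_{11}-\Psi_{11}-\Xi_{11}}{1-\Psi_{11}-\Xi_{11}},\qquad\hat\mu=F^\top\{\Psi-\tilde\Psi+\Xi+\zeta(I-\Psi-\Xi)\}G.$$

By Lemma 3.1(ii), $|F^\top(\Psi+\Xi)G|_{\max}\le1/2$. Lemma 3.1(iii) at $(1,1)$ then gives $|\zeta|\le2\lambda_n+C\eta q$. For $j\ne k$ it gives
$$\begin{aligned}\hat\mu_{jk}-\tilde\rho^{\,\iota_{jk}}\omega_{jk}(\Delta-\tilde\Delta)_{jk}={}&(\rho-\tilde\rho)f_j^\top W_{OO}g_k\\&+f_j^\top\Xi g_k+\zeta f_j^\top(I-\Psi-\Xi)g_k+O(\eta q).\end{aligned}\tag{9}$$
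In absolute value, the first term on the right is at most $q_\rho$, and the second line is at most $4\lambda_n+C\eta q$.

We claim that every iterate satisfies (A2) together with
$$q_\rho\le\tau,\qquad q_\Delta\le6\underline\rho^{-2}\tau.$$
This is true at the start. Assume it for the current iterate, and let $\tau'=\tau/2+4\lambda_n$. For small $c_*$, the second line of (9) is at most $\tau'$.

At $(1,2)$ we have $\Delta_{12}=\tilde\Delta_{12}=0$ and $W_{12}=1/d_O$. Hence $|\check\rho-\rho|/d_O\le\tau'$. At the other pairs, (9) gives
$$\omega_{jk}|\check\Delta_{jk}-\Delta_{jk}|\le\underline\rho^{-2}(\tau+\tau')\le3\underline\rho^{-2}\tau'.$$
Thresholding therefore removes all entries outside $S$ and leaves weighted errors of at most $6\underline\rho^{-2}\tau'$. The projections do not increase any error, and they restore (A2). This proves the claim.

After $\ell$ passes, $\tau\le8\lambda_n+2^{-\ell}$. At the end $\tau\le9\lambda_n$, and all the stated bounds follow. ∎

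Both $\omega_{jk}$ and $d_j$ are constant on each of the blocks $O\times O$, $O\times U$, $U\times O$ and $U\times U$. Write $\omega_{\mathcal B}$ and $d_{\mathcal B}$ for their values on a block $\mathcal B$. With the $\lambda_n$ of Lemma 3.2, the rate above cannot be improved on any block. This remains so if there is only one wrong link and everything else is known.

**THEOREM 3.3** (Lower bound). *Assume (A1), (A3) and $d_U\le d_O$. Let $(x_t,\varepsilon_t)$ be i.i.d. standard normal and independent of $W$. Let $\gamma=1$ and $\rho\in[\underline\rho,\bar\rho]$ be known. For every block $\mathcal B$ and every estimator $\Delta^*$, there is a $\Delta$ with one nonzero entry that satisfies (A2) and*
$$P\Big(\max_{(j,k)\in\mathcal B}|\Delta^*_{jk}-\Delta_{jk}|\ge c\min\Big\{\frac1{\omega_{\mathcal B}}\sqrt{\frac{\log p}n},\ \frac1{d_{\mathcal B}}\Big\}\Big)\ge\frac12.$$

*Proof.* Condition on a $W$ in the event of Lemma A.2(i). Compare $A_0=\rho W$ with $A_1=A_0+\delta e_je_k^\top$, where $(j,k)\in\mathcal B$ is off the diagonal and different from $(1,2)$, and $0<\delta\le1/d_{\mathcal B}$. By (3) and Lemma 3.1(i),
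$$|\Psi(A_1)-\Psi(A_0)|_F\le C\delta\omega_{\mathcal B}.$$

The covariance of $u_t$ under $A_i$ is $I+2T_iT_i^\top$, where $T_i=(A_i)_{OU}R(A_i)$. The resolvent identity gives
$$T_1-T_0=\delta L(A_1)e_je_k^\top JR(A_0),$$
which vanishes if $k\in O$. Let $k\in U$. The columns of $T_i$ have length at most $C\alpha$, and $|R(A_0)|_\infty\le C$. Hence $|T_iR(A_0)^\top J^\top e_k|_2\le C\alpha\le C\beta$. Writing
$$T_1T_1^\top-T_0T_0^\top=(T_1-T_0)T_1^\top+T_0(T_1-T_0)^\top,$$
we see that the covariance of $u_t$ changes by at most $C\delta\omega_{\mathcal B}$ in Frobenius norm.

By (2) and Lemma 3.1(i), the two covariance matrices of $(x_{O,t},y_{O,t})$ have eigenvalues in $[c,C]$ and are within $C\delta\omega_{\mathcal B}$ in Frobenius norm. The Kullback–Leibler divergence between the two samples is thus at most $Cn\delta^2\omega_{\mathcal B}^2$.

Take $\delta=\min\{c'\omega_{\mathcal B}^{-1}\sqrt{\log p/n},\,1/d_{\mathcal B}\}$, with $c'$ so small that this divergence is at most $(\log p)/8$. Every block contains at least $p$ eligible pairs. By Fano's inequality, any rule for selecting the pair has average error probability at least $3/4$.

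An estimator with maximal error below $\delta/2$ selects the right pair. Averaging over $W$ and choosing the worst pair completes the proof. ∎

**REMARK 3.2** (Discussion on the rates). Up to truncation at $1/d_j$, the minimax error for links from $k$ to $j$ is $\sqrt{\log p/n}$ times the following factor.

| | $k$ observed | $k$ unobserved |
|---|---|---|
| $j$ observed | $1$ | $d_U/\sqrt a$ |
| $j$ unobserved | $d_O/\sqrt a$ | $d_Od_U/a$ |

Suppose that all units have degree of order $d\asymp ap/m$. Each unobserved endpoint then costs the factor $\sqrt{dp/m}$.

Consider instead an observed core of size $m\asymp\sqrt p\log p$ with an unobserved periphery, where $d_U\asymp a\asymp\log p$, $d_O\asymp\sqrt p$ and $b$ is bounded. Wrong links of size $\asymp1/d_j$ are all recovered once $n\ge Cp\log^3p$, and this order of $n$ is necessary. Few units suffice, but they must be followed for a long time.

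**REMARK 3.3** (Scope). The randomness of $W$ enters Theorem 3.2 only through Lemma A.2(i), Lemma A.2(ii) and (7). These inequalities can be checked for any given $W$ and $S$. Their verification here requires that $S$ not depend on the sets $P_j,Q_j$. We do not claim that the rate for $\rho$, which rests on a single link, is optimal.

### 3.3 Inference on the debiased estimator $\check\Delta$

**THEOREM 3.4.** *Assume (A1)–(A3) and (A5), and take $\lambda_n$ as in Lemma 3.2. Let $p\to\infty$, $m/n\to0$ and $\eta\sqrt{\log p}\to0$. For every nonrandom sequence of pairs $j\ne k$ with at least one member in $U$,*
$$\sqrt n\,\hat\rho^{\,\iota_{jk}}\omega_{jk}(\check\Delta_{jk}-\Delta_{jk})/\sigma_{jk}\to_dN(0,1).$$

*Proof.* Apply (9) to the last pass. Its left side is $\hat\rho^{\,\iota_{jk}}\omega_{jk}(\check\Delta_{jk}-\Delta_{jk})$. By Theorem 3.2, $q$ and $\zeta$ are $O(\lambda_n)$ with probability tending to one.

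By (10) in the Appendix with $t=1$, we have $f_j^\top g_k=f_j^\top W_{OO}g_k=0$ with probability at least $1-2a^3/m\to1$. Using Lemma 3.1(ii), the right side of (9) is then
$$f_j^\top\Xi g_k+O(\eta\lambda_n+\lambda_n^2).$$
The remainder is $o(n^{-1/2})$, because $\eta\sqrt{\log p}\to0$ and $n\ge\sqrt p$. Lemma 3.2 completes the proof. ∎

To estimate $\sigma_{jk}$, use $\hat\Pi$ and the sample covariances of $x_{O,t}$ and of $\hat\gamma(\hat\Pi^{-1}y_{O,t}-x_{O,t})$. All three are consistent in spectral norm when $m/n\to0$. This gives a confidence interval for a link between two firms that never appear in the panel.

## Appendix

### A.1 Some Useful Lemmas

Counting dimensions is a standard route to almost-everywhere recovery from generic linear measurements; see Rong et al. (2021). The $m^2$ equations in (4) are not independent measurements of that kind. The first lemma, a classical count for pairs of matrices with zero product, shows how many of them are effective.

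**LEMMA A.1.** *Let $D$ be a $p\times p$ matrix of rank $r\ge1$. The set*
$$\mathcal V=\{(X,Y)\in\mathbb R^{m\times(p-m)}\times\mathbb R^{(p-m)\times m}:(I,X)D(I;Y)=0\}$$
*has codimension at least $mr-r^2/4$ if $r\le2m$, and at least $m^2$ if $r>2m$.*

*Proof.* First consider pairs $(X_1,Y_1)\in\mathbb R^{m\times r}\times\mathbb R^{r\times m}$ with $X_1Y_1=0$. The matrices $X_1$ of rank $l$ have codimension $(m-l)(r-l)$, and each imposes $lm$ independent linear conditions on $Y_1$. These pairs thus have codimension at least
$$\phi=\min_{0\le l\le m\wedge r}\{mr-l(r-l)\}.$$
We always have $l(r-l)\le r^2/4$. If $r>2m$, then $l(r-l)\le m(r-m)$. So $\phi$ obeys the stated bounds.

Write $D=D_1D_2$ with inner dimension $r$. The map $(L,N)\mapsto(LD_1,D_2N)$ is a linear surjection. Hence $\{(L,N)\in\mathbb R^{m\times p}\times\mathbb R^{p\times m}:LDN=0\}$ has dimension at most $2mp-\phi$.

The map $(H_1,H_2,X,Y)\mapsto(H_1(I,X),(I;Y)H_2)$ embeds $GL_m\times GL_m\times\mathcal V$ in this set. Therefore $\dim\mathcal V\le2m(p-m)-\phi$. ∎

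**LEMMA A.2.** *Assume (A1) and (A3). Let $M\ge0$ be a nonrandom $p\times p$ matrix with $|M|_1\vee|M|_\infty\le\kappa$. With probability at least $1-Cp^{-2}$:*

*(i) for every $j$, row $j$ and column $j$ of $Z$ each sum to at most $d_j$;*

*(ii) $|F^\top Z_{OO}G|_{\max}\le1$;*

*(iii) $|F^\top FMG^\top G-M|_{\max}\le C\kappa\,(a^{-1/2}+a^{-1}\log p+pa^2/m^2)$.*

*Proof.* We use two tail bounds. First, a sum of independent variables in $[0,h]$ with total mean at most $\mu$ exceeds $(e-1)\mu+ht$ with probability at most $e^{-t}$. This follows from the exponential moment at $1/h$. By Hoeffding (1963, Theorem 4), sampling without replacement does not increase that moment, so the bound covers that case too.

Second, for a uniform $a$-subset $P$ of $O$, a fixed $T\subset O$ and an integer $t\ge1$,
$$\Pr(|P\cap T|\ge t)\le\binom{|T|}t(a/m)^t\le(a|T|/m)^t. \tag{10}$$
Condition (A3) gives $m\ge a\sqrt p$, and so $a^3/m\le p^{-1/4}$. For small $c_*$ it also gives $a\ge400$. Hence $\Pr(|P\cap T|>\sqrt a)\le p^{-5}$ whenever $|T|\le a^2$.

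(i) The claim holds by construction for $j\in U$. An observed unit belongs to a binomial number of the sets $P_j$, with mean at most $ap/m$. Since $a\ge\log p/c_*$, this number is at most $2ap/m$ outside probability $p^{-5}$. The same holds for the sets $Q_j$, and $a+2ap/m\le d_O$.

(ii) Let $N_i$ and $N^i$ be the supports of row $i$ and column $i$ of $Z_{OO}$. Outside probability $Cp^{-3}$, all the sets
$$N_i\cap Q_k,\qquad N^i\cap P_j,\qquad P_j\cap\textstyle\bigcup_{i\in Q_k}N^i\qquad(i\in O;\ j,k\in U)$$
have at most $\sqrt a$ elements. The first two families settle the entries with one unobserved index. For $j,k\in U$,
$$f_j^\top Z_{OO}g_k\le a^{-1}\sum_{i\in P_j}|N_i\cap Q_k|.$$
At most $\sqrt a$ terms are nonzero, and each is at most $\sqrt a$. For $j,k\in O$ the entry is $Z_{jk}\le1$.

(iii) Let $X$ and $Y$ be $F^\top F-I$ and $G^\top G-I$ with entries truncated at $a^{-1/2}$. By (10), the truncation has no effect outside probability $Cp^{-3}$. The matrix to be bounded is then $XM+MY+XMY$. The first two terms have entries at most $\kappa/\sqrt a$.

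Fix $j$ and a nonrandom vector $v\ge0$. Given $f_j$, the variables $X_{jl}$ with $l\in U\setminus\{j\}$ are independent, with mean at most $a/m$. The sum $\sum_{l\in O}X_{jl}v_l$ is zero if $j\in O$. If $j\in U$, it equals $a^{-1/2}\sum_{l\in P_j}v_l$, a sum sampled without replacement. The first tail bound gives, outside probability $2p^{-5}$,
$$(Xv)_j\le C\Big(\frac am|v|_1+\frac{\log p}{\sqrt a}|v|_\infty\Big). \tag{11}$$

The same inequality holds for $Y$. With $v=\mathbf 1$, it shows that all row and column sums of the symmetric matrix $Y$ are at most $Cap/m$.

Now condition on such a $Y$, which is independent of $X$, and apply (11) to $v=MYe_k$. This vector satisfies $|v|_\infty\le\kappa/\sqrt a$ and $|v|_1\le C\kappa ap/m$. Hence
$$(XMY)_{jk}\le C\kappa\Big(\frac{pa^2}{m^2}+\frac{\log p}a\Big).$$
A union bound over $(j,k)$ completes the proof. ∎
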